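# Dimension-Free Normal Approximation of SAA Optimal Values for Two Stage Problems with Fully Random Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, the estimated optimal value of a degenerate linear or convex quadratic program has an inf-sup limit law, which is in general not normal. We show that noise in the constraint matrix removes this effect in large problems. We consider two stage problems with bounded decisions and multipliers, whose data are smooth functions of Gaussian variables and contain independent Gaussian noise in the costs, the constraint matrices and the right-hand side. We bound the total variation distance between the standardized SAA optimal value and the normal law. The bound involves the variance, two numbers measuring the response of solutions to the noise, and a term of order $N^{-1/2}$ that vanishes for Gaussian data. Its constant does not depend on the dimensions or on the mean data. No uniqueness, nondegeneracy or strong convexity is assumed. The main step shows that a random constraint matrix forces nearly optimal solutions to be close to each other. Two extensions treat independent non-Gaussian entries.

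**Key words:** two stage program, random recourse, SAA estimator, stability analysis, central limit theorem, high dimension.

## 1 Introduction

We study the two stage problem

$$
\begin{aligned}
\nu^*&=\min_{x\in X}\ g(x)+\mathbb E\,\theta(x,\xi),\\
\theta(x,\xi)&=\min_{y\in Y}\max_{\lambda\in\Lambda}\Big\{\psi(x,y,\lambda)+\tilde c^Ty+\tfrac12y^T\tilde Gy+\lambda^T(\tilde b-\tilde Ay-\tilde Bx)\Big\}.
\end{aligned}\tag{1.1}
$$

The sets $X\subset\Re^n$, $Y\subset\Re^m$, $\Lambda\subset\Re^l$ are nonempty, compact and convex, and $g$ is continuous and convex. The function $\psi$ is continuous, convex in $(x,y)$ and concave in $\lambda$. The data $\xi=(\tilde c,\tilde G,\tilde A,\tilde B,\tilde b)$ are random, with $\tilde G\succeq0$.

The main case is $\psi=0$ and $\Lambda\subset\Re^l_+$. Then $\theta$ is the value of the quadratic program with constraints $\tilde Ay+\tilde Bx\ge\tilde b$ whenever that program has a primal-dual solution in $Y\times\Lambda$. Linear recourse corresponds to $\tilde G=0$.

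Split an i.i.d. sample $\xi^1,\dots,\xi^N$ into $k$ batches of size $r$, with batch means $\bar\xi^1,\dots,\bar\xi^k$, and put

$$
\hat\nu=\min_{x\in X}\Big\{g(x)+\frac1k\sum_{j=1}^k\theta(x,\bar\xi^j)\Big\}.\tag{1.2}
$$

For $k=N$ this is the usual SAA estimator. For $k=1$ it is the estimator of Zhang, Zhang, Zhang and Duan [17]. For $N=1$, finding its law is the classical distribution problem of stochastic programming.

Prékopa (1966) [14] obtained normal limits for the optimum of a random linear program when one basis remains optimal with probability tending to one. Shapiro (1991) [15] showed that the usual SAA value has as its limit the minimum of a Gaussian process over the solution set; Nguyen, Westerhout and Guo [13] give a recent version with weak regularity assumptions. The authors of [17] let every coefficient of a quadratic recourse problem be random. For $k=1$ they derived the limit $\inf_x\inf_y\sup_\lambda V(x,y,\lambda)$, where $V$ is Gaussian and the variables range over the solution sets. (Their proof expands $\theta$ at $\mathbb E\xi$, so the centring must be read as the value of the problem with data $\mathbb E\xi$.) They asked about dependent data, convergence rates and the usual SAA estimator. The limit theorems in [13, 15, 17] keep the problem fixed, and normality is deduced from uniqueness of the solutions.

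For growing dimension, most results concern the leading term. El Karoui [6] computed the bias of Markowitz-type quadratic programs. Bakhshi and Tikhomirov [2] approximated two stage problems that are nearly rotationally invariant. Gordon's inequality [8] led Thrampoulidis, Oymak and Hassibi [16] to the convex Gaussian min-max theorem, which was extended to several blocks and to dependent entries in [1, 11]. These theorems compare tails up to a constant factor, so they locate the optimal value without giving its limit law. Miolane and Montanari [12] used the same comparison to control near minimizers of the Lasso. The closest central limit theorem is due to Goldstein, Nourdin and Peccati [7]. It concerns Gaussian projections and intrinsic volumes for arbitrary convex cones of large statistical dimension.

We prove a normal approximation for general problems of the form (1.1). Suppose that $X,Y,\Lambda$ have bounded radius. Suppose also that $\xi$ is a smooth Lipschitz image of a Gaussian vector, with an independent Gaussian component in each entry of $\tilde c,\tilde A,\tilde B,\tilde b$. The entries may otherwise be dependent. With $\tau^2=N\operatorname{Var}\hat\nu$, Theorem 4.1 states that

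$$
d_{TV}\Big(\frac{\sqrt N(\hat\nu-\mathbb E\hat\nu)}{\tau},\ \mathcal N(0,1)\Big)\le\frac C{\tau^2}\Big(\frac1{\min(\alpha,\beta)^{1/4}}+\frac{K'}{\sqrt N}\Big).\tag{1.3}
$$

Here $K'$ is a smoothness constant, equal to zero for Gaussian data. The number $\alpha$ is the total covariance of the multipliers with the right-hand side noise, and $-\beta$ is that of the recourse decisions with the cost noise. The constant $C$ does not depend on $n,m,l,k,N,g,\psi$ or $\mathbb E\xi$.

To see what large $\alpha$ and $\beta$ mean, take a program with about $d$ variables and constraints, whose decisions and multipliers have entries of order one. Let the noise be of order one in costs and right-hand sides, and of order $d^{-1/2}$ in the matrices. Dividing the variables and the objective by $\sqrt d$ gives our normalization. The original cost is typically of order $d$. For the usual SAA estimator, $\alpha$ and $\beta$ diverge as soon as the Gaussian noise in $\tilde b$, and that in $\tilde c$, each move the expected optimal cost by much more than $\sqrt d$. The optimal basis may change completely from one sample to the next. With a deterministic constraint matrix the conclusion is false (Example 4.1).

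Section 2 proves the stability of nearly optimal solutions. Section 3 turns it into stability of the gradient of the optimal value, and then into a normal approximation. Section 4 contains the limit theorems and examples.

## 2 Stability of nearly optimal solutions

We write $|\cdot|$ for the Euclidean norm of a vector or array, $\|\cdot\|$ for the operator norm, and $d=n+m+l$. For $u=(x,y,\lambda)$ let

$$T(u)=\big(y,\ \tfrac12yy^T,\ -\lambda y^T,\ -\lambda x^T,\ \lambda\big),$$

so that the random part of (1.1) is $\langle\xi,T(u)\rangle$. Fix $R\ge1$, $K\ge1$ and $\sigma>0$. The letter $C$ denotes constants depending only on these three numbers.

**Assumption 2.1.** *All points of $X$, $Y$ and $\Lambda$ have norm at most $R$.*

**Assumption 2.2.** *We have $\xi=\Xi(\gamma^0)$, where $\gamma^0$ is a standard Gaussian vector and $\Xi$ is a $K$-Lipschitz $C^1$ map whose $G$-component is positive semidefinite. For every $u\in X\times Y\times\Lambda$, the map $\gamma^0\mapsto D\Xi(\gamma^0)^TT(u)$ is $K'$-Lipschitz.*

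**Assumption 2.3.** *We have $\gamma^0=(\zeta,\eta_c,\eta_A,\eta_B,\eta_b)$ and $\Xi(\gamma^0)=\Xi_0(\zeta)+\sigma(\eta_c,0,\eta_A,\eta_B,\eta_b)$.*

For example, let $\tilde G$ be deterministic and let $(\tilde c,\tilde A,\tilde B,\tilde b)$ be Gaussian, with any mean and any covariance between $\sigma^2I$ and $K^2I$. Then Assumptions 2.2 and 2.3 hold with $K'=0$.

Write $\xi^i=\Xi(\gamma^i)$ and $\gamma=(\gamma^1,\dots,\gamma^N)$. With $v=(x,y^1,\dots,y^k)$, $\lambda=(\lambda^1,\dots,\lambda^k)$ and $u^j=(x,y^j,\lambda^j)$, define

$$
L(v,\lambda)=\frac{\sqrt r}{\sigma}\sum_{j=1}^k\Big(g(x)+\psi(u^j)+\langle\bar\xi^j,T(u^j)\rangle\Big).\tag{2.1}
$$

This function is convex-concave, and its saddle value is $k\sqrt r\,\hat\nu/\sigma$. By Assumptions 2.1 and 2.2 and the Cauchy–Schwarz inequality,

$$\sup|L_\gamma-L_{\gamma'}|\le C\sqrt k\,|\gamma-\gamma'|.\tag{2.2}$$

Under Assumption 2.3, let $\bar\eta^j$ be $r^{-1/2}$ times the sum of the $\eta$-components over batch $j$. These arrays are independent and standard Gaussian, and they contribute to $L$ the term

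$$\sum_j\Big((\bar\eta^j_c)^Ty^j+(\lambda^j)^T(\bar\eta^j_b-\bar\eta^j_Ay^j-\bar\eta^j_Bx)\Big).\tag{2.3}$$

The saddle value is convex in $\bar\eta_b$, and every optimal $\hat\lambda$ is a subgradient. It is concave in $\bar\eta_c$, and every optimal $\hat y$ is a supergradient. Hence $\hat\lambda$ and $\hat y$ are almost surely unique. We define

$$\alpha=\mathbb E\,(\bar\eta_b^j)^T\hat\lambda^j,\qquad \beta=-\mathbb E\,(\bar\eta_c^j)^T\hat y^j,\qquad \kappa=\min(\alpha,\beta).\tag{2.4}$$

By symmetry these numbers do not depend on $j$.

It is convenient to argue first in an abstract setting. Let $\mathcal V$ be a compact convex set with linear maps $v\mapsto v_j$, $j=1,\dots,k$, and let $\varphi(v)=\sum_j|v_j|^2$. For a continuous convex function $P$ on $\mathcal V$ and $t>0$, put

$$\Delta_t(P)=2\min P-\min(P+t\varphi)-\min(P-t\varphi)\ \ge0.$$

**Lemma 2.1.** *For all $v,v'\in\mathcal V$,*

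$$\frac t4\sum_j|v_j-v_j'|^2\le P(v)+P(v')-2\min P+\Delta_t(P).$$

*Proof.* Let $\bar v=(v+v')/2$. Evaluating $P-t\varphi$ at $v$ and $P+t\varphi$ at $\bar v$ gives

$$t(\varphi(v)-\varphi(\bar v))\le P(v)+P(\bar v)-2\min P+\Delta_t(P).$$

Add the same inequality for $v'$. Then use $2P(\bar v)\le P(v)+P(v')$ and $\varphi(v)+\varphi(v')-2\varphi(\bar v)=\frac12\sum_j|v_j-v'_j|^2$. □

We recall Gordon's theorem [8]. Let $U_{iw}$ and $U'_{iw}$ be finite centred Gaussian arrays such that $\mathbb EU_{iw}U_{i'w'}\ge\mathbb EU'_{iw}U'_{i'w'}$, with equality when $i=i'$. Then, for any deterministic $f$, the variable $\min_i\max_w(f_{iw}+U_{iw})$ is stochastically larger than $\min_i\max_w(f_{iw}+U'_{iw})$. We need the following block form; compare [1].

**Lemma 2.2.** *Let $I$ and $\mathcal W$ be compact metric spaces and let $f$ be continuous on $I\times\mathcal W$. Let $p_j$ and $q_j$, $j\le k$, be continuous vector functions on $I$ and $\mathcal W$ respectively, with $|p_j||q_j|\le M$. For independent standard Gaussian matrices $H_j$ and vectors $h_j,h_j'$, put*

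$$\mathcal H(p,q)=\sum_jq_j^TH_jp_j,\qquad\mathcal A(p,q)=\sum_j\big(|p_j|\,h_j^Tq_j+|q_j|\,h_j'^Tp_j\big).$$

*Then*

$$\mathbb E\min_I\max_{\mathcal W}(f+\mathcal H)\ge\mathbb E\min_I\max_{\mathcal W}(f+\mathcal A)-kM,\tag{2.5}$$

$$\mathbb E\max_{\mathcal W}\min_I(f+\mathcal A)\ge\mathbb E\max_{\mathcal W}\min_I(f+\mathcal H)-kM.\tag{2.6}$$

*Proof.* By continuity we may assume that both sets are finite. Add $\sum_j\epsilon_j|p_j||q_j|$ to $\mathcal H$, with independent standard Gaussians $\epsilon_j$. This changes each expectation by at most $kM$. The covariance of the new process minus that of $\mathcal A$ is

$$\sum_j\big(|p_j||p_j'|-p_j^Tp_j'\big)\big(|q_j||q_j'|-q_j^Tq_j'\big).$$

This is nonnegative, and it vanishes if $p=p'$ or $q=q'$. Gordon's theorem gives (2.5). Applied to the negatives, with the index sets exchanged, it gives (2.6). □

Now let $\mathcal W$ be compact and convex, with linear maps $w\mapsto w_j$, and suppose that $|v_j|,|w_j|\le R$. Let $\zeta$, the matrices $Z_j$ and the vectors $z_j$ be independent and standard Gaussian. Let $f_\zeta$ be continuous and convex-concave on $\mathcal V\times\mathcal W$, with $\sup|f_\zeta-f_{\zeta'}|\le K\sqrt k|\zeta-\zeta'|$. For $s\in\Re^k$ define

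$$
L_s(v,w)=f_\zeta(v,w)+\sum_jw_j^T(Z_jv_j+s_jz_j),\qquad \Phi(s)=\min_v\max_wL_s,\qquad P(v)=\max_wL_{\mathbf 1}(v,w).
$$

**Theorem 2.1.** *Suppose that $\alpha\ge1$ and*

$$\mathbb E\Phi(s)\ge\mathbb E\Phi(\mathbf 1)+\alpha\sum_j(s_j-1)\quad\text{for all }s\ge\mathbf 1.\tag{2.7}$$

*Then $\mathbb E\Delta_t(P)\le Ck(1+t^2/\alpha)$ for every $t>0$.*

The proof compares in one direction, averages two solutions, and compares back. The midpoint of two distant points is exposed to less noise than the points themselves. The difference reappears as extra noise in the right-hand side, and (2.7) says that such noise is costly.

*Proof.* Put $R_1=\sqrt{1+R^2}$ and

$$S=\tfrac12\,\mathbb E\big[\min(P+t\varphi)+\min(P-t\varphi)\big].$$

Since $\mathbb E\Delta_t(P)=2(\mathbb E\Phi(\mathbf 1)-S)$, we need a lower bound for $S$. Lemma 2.2 is always applied conditionally on $\zeta$, with $q_j=w_j$ and $H_j=[Z_j,z_j]$.

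*Step 1: averaging.* Apply (2.5) to both minima, with $p_j=(v_j,1)$ and with the same $h_j,h_j'$. A sum of maxima is at least the maximum of the sum, and $f_\zeta$ is convex in $v$. Hence

$$
S\ge\mathbb E\min_{v,v'}\max_w\Big\{f_\zeta(\bar v,w)+\frac t2\big(\varphi(v)-\varphi(v')\big)+\sum_j\big(\rho_jh_j^Tw_j+|w_j|\,h_j'^T(\bar v_j,1)\big)\Big\}-Ck,\tag{2.8}
$$

where $\bar v=(v+v')/2$, $p'_j=(v_j',1)$ and $\rho_j=(|p_j|+|p_j'|)/2$.

Define $s_j=s_j(v,v')=(\rho_j^2-|\bar v_j|^2)^{1/2}$. Direct computation gives

$$s_j^2-1=\tfrac12\big(|p_j||p_j'|-p_j^Tp_j'\big),$$

$$|p_j|^2|p_j'|^2-(p_j^Tp_j')^2=|v_j-v_j'|^2+|v_j|^2|v_j'|^2-(v_j^Tv_j')^2\ge|v_j-v_j'|^2 .$$

Therefore

$$1\le s_j\le R_1,\qquad s_j-1\ge\frac{|v_j-v_j'|^2}{8R_1^3}.$$

It follows that

$$\frac t2|\varphi(v)-\varphi(v')|\le Ct\sum_j\sqrt{s_j-1}\le\frac\alpha2\sum_j(s_j-1)+\frac{Ckt^2}{\alpha}.\tag{2.9}$$

*Step 2: comparing back.* The vector $\hat p_j=(\bar v_j,s_j)$ has norm $\rho_j$. So the last sum in (2.8) differs from $\mathcal A(\hat p,w)$ only through the last coordinates of the $h_j'$, and the expected supremum of the difference is at most $Ck$.

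Insert (2.9), bound the min-max below by the max-min, and apply (2.6) with $I=\mathcal V\times\mathcal V$ and the maps $\hat p_j$. Then enlarge the range of $(\bar v,s)$ to $\mathcal V\times[1,R_1]^k$. This gives

$$S\ge\mathbb E\max_w\ \min_{v\in\mathcal V,\ s\in[1,R_1]^k}\Big\{L_s(v,w)-\frac\alpha2\sum_j(s_j-1)\Big\}-Ck\Big(1+\frac{t^2}\alpha\Big).$$

The function in braces is jointly convex in $(v,s)$ and concave in $w$. By the minimax theorem, it remains to prove

$$\mathbb E\min_{s\in[1,R_1]^k}\Big\{\Phi(s)-\frac\alpha2\sum_j(s_j-1)\Big\}\ge\mathbb E\Phi(\mathbf 1)-Ck.\tag{2.10}$$

*Step 3: proof of (2.10).* The function $\Phi$ is convex. Its expectation is even in each $s_j$, and is therefore nondecreasing in each coordinate on $\Re_+^k$.

For $a\in\mathbb Z^k$ let $s(a)=\mathbf 1+a/\alpha$. Given $s\in[1,R_1]^k$, take $a_j=\lfloor\alpha(s_j-1)\rfloor$. The point $2s(a)-s$ lies in the box with vertices $s(a-e)$, $e\in\{0,1\}^k$. These vertices belong to $[0,R_1]^k$ because $\alpha\ge1$. Convexity gives

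$$\Phi(s)\ge\min_eD_{a,e},\qquad D_{a,e}:=2\Phi(s(a))-\Phi(s(a-e)).$$

By monotonicity and (2.7), $\mathbb ED_{a,e}\ge\mathbb E\Phi(\mathbf 1)+\sum_ja_j$. Also $\alpha\sum_j(s_j-1)\le k+\sum_ja_j$. So the minimum in (2.10) is at least

$$\mathbb E\Phi(\mathbf 1)-\frac k2-\max_{a,e}\Big\{\mathbb ED_{a,e}-D_{a,e}-\frac12\sum_ja_j\Big\},$$

where $a$ ranges over the indices with $s(a)\in[1,R_1]^k$. Each $D_{a,e}$ is a $C\sqrt k$-Lipschitz function of $(\zeta,Z,z)$. Gaussian concentration gives $\mathbb E\exp(\mathbb ED_{a,e}-D_{a,e})\le\exp(Ck)$. By Jensen's inequality, the expectation of the last maximum is at most

$$\log\Big(2^k\exp(Ck)\sum_{a\in\mathbb Z_+^k}\exp\big(-\tfrac12\textstyle\sum_ja_j\big)\Big)\le Ck .$$

This proves (2.10). □

We return to (2.1). Let $P(v)=\max_\lambda L$, with blocks $v_j=(x,y^j)$. Let $Q(\lambda)=-\min_vL$, with blocks $\lambda^j$. Put

$$\delta_t=\delta_t(\gamma)=\frac{\Delta_t(P)+\Delta_t(Q)}k.$$

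**Corollary 2.1.** *If Assumptions 2.1–2.3 hold and $\kappa\ge1$, then $\mathbb E\delta_t\le C(1+t^2/\kappa)$ for every $t>0$.*

*Proof.* For $P$, take $w_j=\lambda^j$, $Z_j=-[\bar\eta^j_B,\bar\eta^j_A]$ and $z_j=\bar\eta_b^j$. Put all other terms of $L$ into $f_\zeta$; its Lipschitz bound follows as in (2.2). We have

$$\Phi(s)\ge\min_vL_s(v,\hat\lambda)=\Phi(\mathbf 1)+\sum_j(s_j-1)z_j^T\hat\lambda^j\qquad(s\in\Re^k),\tag{2.11}$$

which gives (2.7).

For $Q$, apply Theorem 2.1 to $-L$, with $\lambda$ as the minimizing variable. Take $w_j=y^j$, $Z_j=(\bar\eta^j_A)^T$ and $z_j=-\bar\eta^j_c$. The same argument gives (2.7) with $\beta$ in place of $\alpha$. □

## 3 Gradient of the optimal value function

This section uses only Assumptions 2.1 and 2.2. Let $F(\gamma)=\sqrt N\hat\nu$. By (2.2), $F$ is $C$-Lipschitz. So $F$ is differentiable almost everywhere, and $\tau^2=\operatorname{Var}F\le C$ by the Gaussian Poincaré inequality.

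**Proposition 3.1.** *If $F$ is differentiable at $\gamma$ and $\gamma'$, then for every $t>0$,*

$$|\nabla F(\gamma)-\nabla F(\gamma')|\le C\sqrt{\frac{\delta_t(\gamma)+|\gamma-\gamma'|}t}+\frac{K'}{\sqrt N}|\gamma-\gamma'|.$$

*Proof.* Let $j(i)$ be the batch containing $i$. We first show that some saddle point at $\gamma$ satisfies

$$\nabla F(\gamma)=J(v,\lambda):=N^{-1/2}\big(D\Xi(\gamma^i)^TT(u^{j(i)})\big)_{i\le N}.\tag{3.1}$$

Fix a primal solution $v$ at $\gamma$, and let $\Lambda^*$ be the dual solution set. For a direction $e$, let $\lambda_\varepsilon$ be a dual solution at $\gamma+\varepsilon e$. The saddle value increases by at most $L_{\gamma+\varepsilon e}(v,\lambda_\varepsilon)-L_\gamma(v,\lambda_\varepsilon)$. As $\varepsilon\downarrow0$, all cluster points of $\lambda_\varepsilon$ lie in $\Lambda^*$. Thus

$$e^T\nabla F(\gamma)\le\max_{\lambda\in\Lambda^*}e^TJ(v,\lambda)\quad\text{for all }e.$$

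Since $J$ is affine in $\lambda$, the set $J(v,\Lambda^*)$ is compact and convex. Separation gives (3.1).

Choose such saddle points at $\gamma$ and at $\gamma'$. By (2.2), the primal and dual solutions at $\gamma'$ are $C\sqrt k|\gamma-\gamma'|$-optimal for $P$ and $Q$ at $\gamma$. Lemma 2.1 gives

$$\frac1k\sum_j|u^j-u'^j|^2\le\frac Ct\big(\delta_t(\gamma)+|\gamma-\gamma'|\big).$$

Now subtract the two formulas (3.1). Use that $T$ is $C$-Lipschitz on $X\times Y\times\Lambda$, that $\|D\Xi\|\le K$, and the definition of $K'$. □

The next lemma follows Chatterjee's method for second order Poincaré inequalities [5], with a modulus of continuity of the gradient in place of a Hessian bound.

**Lemma 3.1.** *Let $F$ be an $M$-Lipschitz function of a standard Gaussian vector, with variance $\tau^2>0$. Suppose that, at all points of differentiability,*

$$|\nabla F(\gamma)-\nabla F(\gamma')|\le\varepsilon(\gamma)+\mu(|\gamma-\gamma'|),$$

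*where $\varepsilon\ge0$ is measurable and $\mu\ge0$ is continuous, concave and nondecreasing. Then*

$$d_{TV}\big((F-\mathbb EF)/\tau,\ \mathcal N(0,1)\big)\le8M\tau^{-2}\big(\mathbb E\varepsilon+\mu(3)\big).$$

*Proof.* Let $\gamma^*$ be an independent copy of $\gamma$. Put $\gamma_\rho=\rho\gamma+\sqrt{1-\rho^2}\gamma^*$ and $O_\rho=\nabla F(\gamma)^T\nabla F(\gamma_\rho)$. The Gaussian covariance identity (see [5]) states that

$$\operatorname{Cov}(F,\phi(F))=\int_0^1\mathbb E[\phi'(F)O_\rho]\,d\rho$$

for Lipschitz $\phi\in C^1$. In particular $\tau^2=\int_0^1\mathbb EO_\rho\,d\rho$. For a continuous test function with values in $[0,1]$, Stein's equation has a $C^1$ solution with derivative bounded by 2. Hence

$$d_{TV}\le2\tau^{-2}\int_0^1\mathbb E|O_\rho-\mathbb EO_\rho|\,d\rho.\tag{3.2}$$

Fix $\rho$ and let $o$ be a median of $O_\rho$. Within the full-measure set where $O_\rho$ is defined, consider the sets $\{O_\rho\ge o\}$ and $\{O_\rho\le o\}$. Let $d_+$ and $d_-$ be the distances from $(\gamma,\gamma^*)$ to them. Each distance is 1-Lipschitz and vanishes with probability at least $1/2$. The Poincaré inequality then gives $\mathbb Ed_\pm\le\sqrt2$.

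Comparing $(\gamma,\gamma^*)$ with nearly closest points of the two sets yields

$$|O_\rho-o|\le M\big(\varepsilon(\gamma)+\varepsilon(\gamma_\rho)+2\mu(d_++d_-)\big).$$

By Jensen's inequality,

$$\mathbb E|O_\rho-\mathbb EO_\rho|\le2\,\mathbb E|O_\rho-o|\le4M(\mathbb E\varepsilon+\mu(3)).$$

Insert this into (3.2). □

From now on, $\mathrm{TV}$ denotes the left side of (1.3). Proposition 3.1 and Lemma 3.1, with $\varepsilon=C\sqrt{\delta_t/t}$, give the following.

**Theorem 3.1.** *If Assumptions 2.1 and 2.2 hold and $\tau>0$, then for every $t>0$,*

$$\mathrm{TV}\le\frac C{\tau^2}\Big(\sqrt{\frac{1+\mathbb E\delta_t}{t}}+\frac{K'}{\sqrt N}\Big).$$

## 4 Asymptotic normality of SAA estimators

**Theorem 4.1.** *Let Assumptions 2.1–2.3 hold and let $\tau>0$. For all dimensions and all $N=kr$,*

$$\mathrm{TV}\le\frac C{\tau^2}\Big(\kappa^{-1/4}+\frac{K'}{\sqrt N}\Big).$$

*Consequently, $\sqrt N(\hat\nu-\mathbb E\hat\nu)/\tau$ converges to $\mathcal N(0,1)$ in total variation along every sequence of problems with fixed $R,K,\sigma$ for which $\kappa\to\infty$, $K'/\sqrt N\to0$ and $\liminf\tau>0$.*

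*Proof.* If $\kappa<1$, the bound is trivial because $\tau^2\le C$. Otherwise take $t=\sqrt\kappa$ in Corollary 2.1 and Theorem 3.1. □

The next proposition bounds the quantities in the theorem from below. Write $\mathrm w(S)=\mathbb E\max_{z\in S}\chi^Tz$ for the Gaussian width of a set $S$, where $\chi$ is standard Gaussian.

**Proposition 4.1.** *Let Assumptions 2.1–2.3 hold.*

(i) *We have*
$$\tau^2\ge\sigma^2\Big(|\mathbb E\hat y^1|^2+|\mathbb E\hat\lambda^1|^2+\frac{\alpha^2}{2l}+\frac{\beta^2}{2m}\Big).$$

(ii) *Let $\hat\nu_b$ and $\hat\nu_c$ be the estimator with the noise $\eta_b$, respectively $\eta_c$, deleted. Then*
$$\alpha\ge\frac{\sqrt r}\sigma(\mathbb E\hat\nu-\mathbb E\hat\nu_b)\ge0,\qquad\beta\ge\frac{\sqrt r}\sigma(\mathbb E\hat\nu_c-\mathbb E\hat\nu)\ge0.$$

(iii) *Let $r=1$ and $\psi=0$. Suppose that $\tilde b\sim\mathcal N(b,\sigma_1^2I)$ and $\tilde c\sim\mathcal N(c,\sigma_1^2I)$, with $\sigma_1\ge\sigma$, are independent of each other and of the remaining data. Then, in terms of the first scenario,*
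$$\alpha\ge\frac\sigma{\sigma_1}\Big(\mathrm w(\Lambda)-\frac{\operatorname{diam}\Lambda}{\sigma_1}\,\mathbb E|b-\tilde A\hat y^1-\tilde B\hat x|\Big),$$
$$\beta\ge\frac\sigma{\sigma_1}\Big(\mathrm w(Y)-\frac{\operatorname{diam}Y}{\sigma_1}\,\mathbb E|c+\tilde G\hat y^1-\tilde A^T\hat\lambda^1|\Big).$$

*Of Assumption 2.3, only the Gaussian components of $\tilde b$ and $\tilde c$ are needed here.*

*Proof.* (i) The saddle value $\Phi$ of (2.1) has variance $k\tau^2/\sigma^2$. Consider the coordinates of $\bar\eta_c^j$ and $\bar\eta_b^j$, together with $(|\bar\eta_b^j|^2-l)/\sqrt{2l}$ and $(|\bar\eta_c^j|^2-m)/\sqrt{2m}$. They form a centred orthonormal system. By Gaussian integration by parts, the coefficients of $\Phi$ are $\mathbb E\hat y^j$, $\mathbb E\hat\lambda^j$, $\alpha/\sqrt{2l}$ and $-\beta/\sqrt{2m}$. Apply Bessel's inequality.

(ii) Take $s=0$ in (2.11) and in its dual version. The two differences are nonnegative by Jensen's inequality.

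(iii) Write $\tilde b=b+\sigma_1\chi$. The multiplier $\hat\lambda^1$ maximizes $\lambda^T(\sigma_1\chi+b-\tilde A\hat y^1-\tilde B\hat x)$ over $\Lambda$. Hence

$$\sigma_1\chi^T\hat\lambda^1\ge\sigma_1\max_{\lambda\in\Lambda}\chi^T\lambda-\operatorname{diam}\Lambda\cdot|b-\tilde A\hat y^1-\tilde B\hat x|.$$

The conditional mean of $\eta_b$ given the data is $\sigma\chi/\sigma_1$, so $\alpha=(\sigma/\sigma_1)\mathbb E\chi^T\hat\lambda^1$. For $\beta$, use that $\hat y^1$ minimizes $(\tilde c+\tilde G\hat y^1-\tilde A^T\hat\lambda^1)^Ty$ over $Y$. □

For independent entries, the Gaussian component can be removed from all the data when batches are large. It can be removed from the matrices when all coordinates of the decisions and multipliers are small.

**Theorem 4.2.** *Let Assumptions 2.1 and 2.2 hold, let $\tau>0$, and suppose that one of the following holds.*

(a) *The entries of $\tilde c,\tilde A,\tilde B,\tilde b$ are mutually independent, are independent of $\tilde G$, and have variances at least $\sigma^2$. Put $\omega=1+\sqrt{d/r}$.*

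(b) *The entries of $\tilde A,\tilde B$ are mutually independent, are independent of the other data, and have variances at least $\sigma^2$. The vectors $\tilde c,\tilde b$ have Gaussian components as in Assumption 2.3. Moreover $r=1$, $\psi=0$, $g$ is $d^K$-Lipschitz, $|\mathbb E\xi|\le d^K$, and all coordinates of points of $X,Y,\Lambda$ are at most $R/\sqrt d$ in absolute value. Put $\omega=d^{1/3}\log d$.*

*Let $\kappa^\circ$ be the number $\kappa$ of (2.4) for the model in which these independent entries are replaced by Gaussians with the same means and variances. Then*

$$\mathrm{TV}\le\frac C{\tau^2}\Big(\Big(\frac\omega{\kappa^\circ}\Big)^{1/4}+\frac{K'}{\sqrt N}\Big).$$

*Proof.* We may assume $\kappa^\circ\ge\omega\ge1$. Take $t=\sqrt{\kappa^\circ\omega}$, so that $t\le\kappa^\circ\le R\sqrt d$. Mark the quantities of the comparison model by $\circ$. That model satisfies Assumption 2.3, so Corollary 2.1 gives $\mathbb E\delta_t^\circ\le C\omega$. By Theorem 3.1, it suffices to prove

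$$|\mathbb E\delta_t-\mathbb E\delta_t^\circ|\le C\omega.\tag{4.1}$$

Each entry of $\xi$ is a $K$-Lipschitz function of a Gaussian vector, so its centred moments up to order six are at most $C$.

(a) We use two published estimates. For i.i.d. standardized variables $U_i$, Bobkov [3] proved that $r^{-1/2}\sum_{i\le r}U_i$ can be coupled with a standard Gaussian so that their $L^4$ distance is at most $C(\mathbb EU_1^6)^{1/4}r^{-1/2}$. For a matrix $E$ with independent centred entries, Latała [9] proved

$$\mathbb E\|E\|\le C\Big(\max_i\big(\textstyle\sum_j\mathbb EE_{ij}^2\big)^{1/2}+\max_j\big(\sum_i\mathbb EE_{ij}^2\big)^{1/2}+\big(\sum_{i,j}\mathbb EE_{ij}^4\big)^{1/4}\Big).$$

Couple the batch means independently, entry by entry, and keep the same $G$-components. After multiplication by $\sqrt r$, each error matrix or vector has expected operator norm at most $C\sqrt{d/r}$. Thus $\mathbb E\sup|L-L^\circ|\le Ck\sqrt{d/r}$. Each $\Delta_t$ changes by at most $4\sup|L-L^\circ|$, which proves (4.1).

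(b) We use Lindeberg's method with a soft maximum, as in [4]. Each minimum in the definition of $\delta_t$ is a min-max of a function $f$ equal to $\pm L$ plus one of $0,\pm t\varphi$.

Replace $X,Y,\Lambda$ by $d^{-K-1}$-nets. Since $\mathbb E|\xi|\le d^K+Cd$, this changes each expected min-max by at most $Ck$. The resulting finite index sets have logarithmic cardinality at most $Ckd\log d$. For $\vartheta>0$, the function

$$S_\vartheta=-\frac1\vartheta\log\sum_v\Big(\sum_we^{\vartheta f(v,w)}\Big)^{-1}$$

therefore differs from the finite $\min_v\max_wf$ by at most $Ckd(\log d)/\vartheta$.

Each matrix entry enters $f$ linearly, with a coefficient of size at most $C/d$. The partial derivatives of log-sum-exp of orders one to three have absolute sums bounded by a universal constant. By the chain rule, the third derivative of $S_\vartheta$ in any one entry is at most $C\vartheta^2d^{-3}$.

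Replace the at most $kd^2$ entries by their Gaussian counterparts one at a time. The first two moments agree, so Taylor's formula bounds the total change of $\mathbb ES_\vartheta$ by $Ck\vartheta^2/d$. The choice $\vartheta=d^{2/3}$ gives (4.1). □

Here is a class of linear and quadratic programs for which every hypothesis can be read from the data.

**Corollary 4.1.** *There is an absolute constant $\sigma_0\ge1$ with the following property. Let $n\le l=m$, $m\ge2$, $\psi=0$, $X\subset[-m^{-1/2},m^{-1/2}]^n$ and $Y=\Lambda=[0,m^{-1/2}]^m$. Let $\tilde G=G$ be deterministic, and let the mean data satisfy $|c|,|b|,\|G\|,\|A\|,\|B\|\le\sqrt m$. Add independent $\mathcal N(0,\sigma_1^2)$ noise to the entries of $c,b$, and independent $\mathcal N(0,\sigma^2)$ noise to those of $A,B$, where $0<\sigma\le1$ and $\sigma_1\ge\sigma_0$. Then the usual SAA estimator satisfies*

$$\mathrm{TV}\le C(\sigma,\sigma_1)\,m^{-1/8}\qquad\text{for every }N\ge1.$$

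*If the matrix noise is instead centred uniform with variance $\sigma^2$, and $g$ is $m$-Lipschitz, then $\mathrm{TV}\le C(\sigma,\sigma_1)\,m^{-1/24}(\log m)^{1/4}$.*

*Proof.* The sets $Y$ and $\Lambda$ have diameter 1 and width $\sqrt{m/2\pi}$. By Latała's inequality, the expectations in Proposition 4.1(iii) are at most an absolute constant times $\sqrt m$ in both models. For large $\sigma_0$, the numbers $\alpha,\beta$ are therefore at least a positive multiple of $\sqrt m$. Proposition 4.1(i) then bounds $\tau$ from below.

In the Gaussian model $K'=0$, and Theorem 4.1 applies. A uniform entry is an affine function of the normal distribution function evaluated at one Gaussian variable. The corresponding entries of $T(u)$ are at most $1/m$ in absolute value, so $K'\le C/m$. Theorem 4.2(b) applies. □

**Example 4.1 (the matrix must be random).** Let $\mathbb B^m$ be the unit ball. Take $N=1$, $X=\{0\}$, $Y=[-1,1]\times\mathbb B^{m-1}$ and $\Lambda=\mathbb B^m$. Let $g,\psi,\tilde G$ and $\mathbb E\xi$ vanish. Let all entries be independent, with $\tilde b,\tilde c$ standard Gaussian and matrix entries $\mathcal N(0,\sigma^2)$. Every point is optimal for the mean data, so the law of $\hat\nu$ is an inf-sup law of the type found in [17].

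If $\sigma=0$, then

$$\hat\nu=-|\tilde c_1|-|(\tilde c_2,\dots,\tilde c_m)|+|\tilde b|.$$

As $m\to\infty$, this converges in law to $-|\chi_1|+\chi_2$, with $\chi_1,\chi_2$ independent standard Gaussians. The limit is not normal, although $\mathbb E\tilde b^T\hat\lambda$ and $-\mathbb E\tilde c^T\hat y$ both grow like $\sqrt m$.

If $0<\sigma\le1/10$ is fixed, then $\mathbb E\|\tilde A\|\le2\sigma\sqrt m$. Proposition 4.1 gives $\alpha,\beta\ge\sigma(1-4\sqrt2\sigma-o(1))\sqrt m$ and $\liminf\tau>0$. So $\hat\nu$ is asymptotically normal, however small the fixed value of $\sigma$ is.

**Example 4.2 (both responses are needed).** Keep this noise with $\sigma>0$, but take $Y=\{0\}$ and $\Lambda=[-1,1]\times\mathbb B^{m-1}$. Then $\alpha\to\infty$ and $\beta=0$. The value $|\tilde b_1|+|(\tilde b_2,\dots,\tilde b_m)|$ has a non-normal limit after centring. Exchanging the two sets gives an example with $\alpha=0$.

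**Remark 4.1.** Let $\psi=0$ and $\Lambda\subset\Re^l_+$. Suppose that, with probability at least $1-p$, the sampled problem with hard constraints has a primal-dual solution in $X\times Y^k\times\Lambda^k$, with multipliers scaled as in (2.1). Its value then equals $\hat\nu$ with that probability. All our bounds hold for it after adding $p$, with the same centring and scale.

**Remark 4.2.** For $k=N$ we have $\mathbb E\hat\nu\le\nu^*$, which is the basis of the lower confidence bounds of Mak, Morton and Wood [10]. The one-sided Student bound of level $1-p$ from $M\ge2$ independent replications covers $\nu^*$ with probability at least $1-p-M\cdot\mathrm{TV}$. Under the conditions for convergence in Theorem 4.1, it is therefore asymptotically valid with a fixed number of replications.

## 5 Conclusion

For bounded two stage problems with Gaussian noise in all linear data, we have shown that the constraint matrix supplies curvature that a degenerate program lacks. When decisions and multipliers both respond strongly to the noise, nearly optimal solutions are close to each other. Under the smoothness and variance conditions of Theorem 4.1, the optimal value is then nearly normal, uniformly in the dimensions. This covers dependent data, the estimator of [17], the usual SAA estimator and, for Gaussian data, the value of a single random program.

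Three questions remain. The approximation is centred at $\mathbb E\hat\nu$, and we do not estimate the bias $\mathbb E\hat\nu-\nu^*$. We do not know the best exponent of $\kappa$. Finally, for the usual SAA estimator our bounds are informative only when $\tilde b$ and $\tilde c$ have Gaussian components.
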